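# Heat Kernel PageRank without a Threshold: A Square-Root Algorithm and a Matching Conditional Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Heat kernel clustering ranks the nodes of a graph by their degree-normalized heat kernel PageRank (HKPR) with respect to a seed. Ranking calls for relative accuracy, but local HKPR algorithms provide it only above a threshold $\delta$, at a cost of at least $1/\delta$. Without a threshold, the best known running time on a graph with $n$ nodes and $m$ edges is about $mn$, even for a fixed heat constant $t$.

We present CHAI, a deterministic algorithm that approximates **every** HKPR value within a factor $1\pm\epsilon$ in $\tilde O(m(t+\sqrt n))$ time, with polylogarithmic dependence on $1/\epsilon$. With a threshold $\delta$, it takes $\tilde O(m(t+\sqrt{\log(1/\delta)}))$ time. The first bound extends to the exponential of any nonnegative matrix of norm at most $t$. Under the $k$-Cycle Hypothesis, both square roots are optimal on sparse undirected graphs. For fixed $t$, the complexity of entrywise HKPR on such graphs is then $n^{3/2\pm o(1)}$, whereas that of personalized PageRank is $n^{1+o(1)}$.

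## 1 Introduction

Local clustering looks for a set of small conductance around a seed node $s$. A standard approach diffuses probability from $s$, sorts the nodes by probability divided by degree, and returns the best prefix. The two diffusions in common use are personalized PageRank (PPR) [2] and heat kernel PageRank (HKPR) [3, 4]. The underlying random walk has a geometric length in PPR and a Poisson length in HKPR.

Yang, Xiao, Wei, Bhowmick, Zhao and Li [1] observed that the sorting step makes relative error the natural measure of accuracy. Their algorithms TEA and TEA+ guarantee relative error $\epsilon_r$ at the nodes whose normalized HKPR exceeds $\delta$. They exclude the other nodes, partly because relative accuracy there appears too expensive. They also argue that HKPR is intrinsically more complicated than PPR, since its walk must remember how many hops it has made.

**Table 1: Time for relative error $\epsilon_r$ above the threshold $\delta$.**

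| Algorithm | $\delta>0$ | $\delta=0$ |
|---|---|---|
| HK-Relax [4] | $O\big(\frac{te^t}{\epsilon_r\delta}\log\frac1{\epsilon_r\delta}\big)$ | not covered |
| TEA, TEA+ [1] (failure probability $p_f$) | $O\big(\frac{t\log(n/p_f)}{\epsilon_r^2\delta}\big)$ | not covered |
| Truncated series (cf. [10, 11]) | $O\big(m(t+\log\frac1{\epsilon_r\delta})\big)$ | $O\big(m(t+n+\log\frac1{\epsilon_r})\big)$ |
| **CHAI** | $\tilde O\big(m(t+\sqrt{\log(1/\delta)})\big)$ | $\tilde O(m(t+\sqrt n))$ |
| **Conditional lower bound**, $m=O(n)$ | $m^{1-o(1)}\sqrt{\log(1/\delta)}$ for $\delta=e^{-m^\gamma}$, $0<\gamma\le1$ | $m^{3/2-o(1)}$ |

**Motivation.** This leaves two questions. What does relative accuracy really cost as $\delta\to0$? And is the hop counter a real computational obstacle, or only a feature of known algorithms?

Under inverse-polynomial additive error there is no obstacle, as both diffusions take nearly linear time [5, 6]. However, for fixed $t$ such an error exceeds every HKPR value beyond $O(\log n)$ hops from the seed, and the values can be as small as $n^{-\Theta(n)}$. For PPR, relative accuracy at all nodes is now available in almost linear time [7]. For HKPR, we know of no bound below $mn$. Evaluating a polynomial by successive matrix–vector products cannot improve on this, since on a path every polynomial of degree below $n-1$ returns zero at the far end.

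**Our contributions.** First, we present CHAI, which replaces the factor $n$ by $\sqrt n$ (Theorem 1 and Corollary 1). It does not use symmetry. It therefore also gives all transient probabilities of any continuous-time Markov chain with small relative error, however rare the states.

Second, we prove a matching lower bound under the $k$-Cycle Hypothesis (Theorem 2). It holds for every fixed $t\ge1$ on simple, unweighted, undirected graphs. It applies even to deciding which of two given nodes ranks higher when their values differ by a superpolynomial factor. To our knowledge, this is the first complexity separation between HKPR and PPR, and it gives a formal version of the intuition in [1].

Our results are theoretical. CHAI reads the whole graph and, like TEA, costs time linear in $t$. We claim optimality only for sparse graphs and $t$ up to about $\sqrt n$.

**Paper Organization.** Section 2 defines the problem and Section 3 outlines the approach. Sections 4 and 5 present the algorithm and the lower bound. Section 6 discusses related work and Section 7 concludes. The remaining proofs are in Appendix A.

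## 2 Preliminaries

### 2.1 Basic Terminology

Let $G$ be an undirected graph without isolated nodes, with degrees $d(v)$ and random walk matrix $\mathbf P$. Inequalities between vectors or matrices are entrywise, and $\mathbf e_v$ is the unit vector of $v$. Throughout, $\|\cdot\|$ is one fixed choice of the $\ell_1$ or $\ell_\infty$ norm, together with its operator norm. The notation $\tilde O$ hides factors polylogarithmic in $m$, $t$ and the inverse relative error. We count arithmetic operations, and discuss finite precision in Section 4.4.

**Table 2: Frequently used notation.**

| Notation | Description |
|---|---|
| $\mathbf A,\mathbf b,\mathbf y$ | Nonnegative matrix, nonnegative vector, and $\mathbf y=e^{\mathbf A}\mathbf b$ |
| $\Lambda$ | Hop bound (Definition 2) |
| $p$ | Precision parameter, of order $\log(m\Lambda/\epsilon)$ |
| $k,\ i$ | Hops made, and hops remaining (the *row*) |
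| $\mathbf U_i$ | Value of row $i$, Equation (1) |
| $f_j,\ g_j$ | Weight of class $j$, and its companion Gaussian |

### 2.2 Problem Definition

The HKPR value of $v$ is $\boldsymbol\rho_s[v]=e^{-t}\sum_k\frac{t^k}{k!}\mathbf P^k[s,v]$. Its normalized value is $\bar{\boldsymbol\rho}[v]=\boldsymbol\rho_s[v]/d(v)$. By reversibility, $\bar{\boldsymbol\rho}=e^{-t}e^{t\mathbf P}\mathbf e_s/d(s)$.

**Definition 1** ([1]). An estimate of $\bar{\boldsymbol\rho}$ is *$(d,\epsilon_r,\delta)$-approximate* if its error at every node $v$ is at most $\epsilon_r\max\{\bar{\boldsymbol\rho}[v],\delta\}$. We allow any $\delta\in[0,1]$, including $\delta=0$.

We solve a more general problem. Let $\mathbf A\ge0$ be an $n\times n$ matrix with $\|\mathbf A\|\le t$ and at most $m$ nonzero entries, where $m\ge n$. Given $\mathbf b\ge0$, we approximate $\mathbf y=e^{\mathbf A}\mathbf b$ entrywise.

**Definition 2.** An integer $\Lambda\ge t$ is a *hop bound* if $\mathbf A\mathbf y\le\Lambda\mathbf y$.

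Since $\mathbf A\mathbf y=\sum_k k\,\mathbf A^k\mathbf b/k!$, this says that the walks contributing to any one entry have average length at most $\Lambda$.

**Lemma 1.** *(a) $\lceil n+6t+2\rceil$ is always a hop bound. (b) If $\mathbf A=t\mathbf P$ and all entries of $\mathbf b$ lie in $[\xi,2]$, where $0<\xi\le1$, then $\lceil 6t+\log_2(1/\xi)\rceil+4$ is a hop bound.*

By (a), we may assume $\Lambda=O(n+t)$.

## 3 Solution Overview

Our main algorithmic result is the following.

**Theorem 1.** *Given $\mathbf A$, $\mathbf b$, $t$, a hop bound $\Lambda$ and $\epsilon\in(0,1/2]$, CHAI deterministically computes $\hat{\mathbf y}$ with $|\hat{\mathbf y}-\mathbf y|\le\epsilon\mathbf y$ in $\tilde O(m(t+\sqrt\Lambda))$ time.*

**Corollary 1.** *A $(d,\epsilon_r,\delta)$-approximate HKPR vector can be computed in $\tilde O\big(m(t+\sqrt{\min\{n,\log(2/\delta)\}})\big)$ time.*

Indeed, for $\delta=0$ take $\mathbf b=\mathbf e_s/d(s)$ and use Lemma 1(a). Otherwise, set $\epsilon=\epsilon_r/3$ and add $\epsilon\delta$ to every entry of $\mathbf b$, so that Lemma 1(b) applies too. Then $e^{-t}\mathbf y=\bar{\boldsymbol\rho}+\epsilon\delta$, and the total error is at most $3\epsilon\max\{\bar{\boldsymbol\rho}[v],\delta\}$.

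CHAI first replaces $\mathbf b$ by a PPR-type vector $\boldsymbol\pi$. For $i\ge0$, define

$$\mathbf U_i=\sum_{k\ge0}\frac{\mathbf A^k\boldsymbol\pi}{(k+i)!}.\tag{1}$$

Here $k$ counts the hops already made, and the *row* $i$ counts those still to come. We want $\mathbf U_0=e^{\mathbf A}\boldsymbol\pi$. Like the push procedure of [1], CHAI propagates residues labelled with their hop count. Three ideas reduce the work.

1. **Classes.** For total lengths $N=j^2+O(j)$, the weight $1/N!$ is within a constant factor of a geometric sequence. We split the lengths into about $\sqrt\Lambda$ such classes. Within a class, residues can be pushed in order of magnitude, as for PPR.
2. **Compression.** In class $j$, residues whose hop counts lie in a window of width $\Theta(j)$ are replaced by logarithmically many residues with the same low moments. The replacement keeps all residues nonnegative and never increases a certain potential, so errors add up without being amplified.
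3. **Pruning.** There are still about $\Lambda$ pairs of a class and a window. However, $\ln(i!\,\mathbf U_i[v])$ is convex in $i$, and its slope determines which classes matter at $v$ in row $i$. As the slope is monotone, each node matters in only $\tilde O(t+\sqrt\Lambda)$ pairs.

## 4 The CHAI Algorithm

CHAI stands for Compressed-Hop Approximate Iteration. Let $p$ be an even integer equal to a sufficiently large constant multiple of $\log(m\Lambda/\epsilon)$, rounded up.

### 4.1 Push Rounds

Suppose each node holds a residue with a nonnegative *load*. A *round* selects all nonzero residues whose load is at least $1/(4n)$ of the largest load. It sets them aside and then pushes or discards each one. Mass that arrives during the round is not added to the residues set aside.

Rounds are repeated until no residue remains. Within such a run, a selected residue is *stale* if its load is at most $2^{-p}$ times that of the first residue pushed from the same node. Stale residues are always discarded.

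**Lemma 2.** *Suppose that pushing load $\lambda$ from $v$ adds at most $\lambda\mathbf B\mathbf e_v$ to the load vector, where $\mathbf B\ge0$ and $\|\mathbf B\|\le1/2$. Then each node is pushed $O(p)$ times in the run.*

From now on $\mathbf B=\mathbf A/(2\Lambda)$.

```
Algorithm 1: Tame
1  π ← 0;  r ← b
2  while r ≠ 0, run a round with load vector r:
3      for each selected residue λ, at node v, that is not stale:
4          π[v] ← π[v] + λ;   r ← r + λ·B·e_v
5  return π
```

**Lemma 3.** *Algorithm 1 takes $\tilde O(m)$ time, and $\mathbf A\boldsymbol\pi\le4\Lambda\boldsymbol\pi$. If $|\hat{\mathbf u}-\mathbf U_0|\le\frac\epsilon6\mathbf U_0$, then $|(\mathbf I-\mathbf B)\hat{\mathbf u}-\mathbf y|\le\epsilon\mathbf y$.*

Consequently, successive terms of (1) at least halve once $k+i\ge8\Lambda$. This gives

$$\mathbf U_i\le\frac{2\boldsymbol\pi}{i!}\quad(i\ge8\Lambda),\qquad\sum_{k:\,k+i\ge8\Lambda+p}\frac{\mathbf A^k\boldsymbol\pi}{(k+i)!}\le2^{1-p}\,\mathbf U_i\quad(i\le8\Lambda).\tag{2}$$

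### 4.2 Classes and Compression

**Classes.** Let $\phi$ be the distribution function of the average of $p+1$ independent uniform variables on $[0,1]$. It is $p$ times continuously differentiable. Also $|\phi^{(l)}|\le(4p)^l$ for $l\le p$, because each derivative turns one averaging step into $p+1$ times a difference. Put

$$j_0=\lceil\sqrt{2t}\rceil+20,\qquad J=j_0+\lceil\sqrt{8\Lambda+p}\rceil,\qquad\phi_j(N)=\phi\big((N-j^2)/j\big).$$

For each *class* $j\in\{j_0,\dots,J\}$, define

$$f_j(N)=\frac{\phi_j(N)-\phi_{j+1}(N)}{N!},\qquad g_j(N)=\frac{j^{-2(N-j^2)}}{(j^2)!}\,e^{-(N-j^2)^2/j^2}.$$

Then $0\le f_j(N)\le1/N!$, and $f_j$ vanishes outside $[j^2,j^2+4j]$. The $f_j$ sum to $(\phi_{j_0}(N)-\phi_{J+1}(N))/N!$.

**Cells.** Let $w_j=\lceil j/30\rceil$. For each multiple $k_0$ of $w_j$ in $[0,j^2+4j]$, class $j$ has a *cell* consisting of the hop counts $k_0,\dots,k_0+w_j-1$. Its *top row* is $\tau=j^2+4j-k_0$. For $k$ in the cell,

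$$f_j(k+i)\ne0\ \Longrightarrow\ \tau-5j\le i\le\tau.\tag{3}$$

There are $O(J^2)$ cells in total.

**Bundles.** An *atom* $(v,k,r)$ of a class is a residue of weight $r>0$ at node $v$ with hop count $k$. Its load is $r\,g_j(j^2+k-k_0)$, where $k_0$ is the first hop count of its cell. The atoms waiting at one node in one cell form a *bundle*, in which atoms with equal $k$ are added together. The load of a bundle is the sum of the loads of its atoms. For a bundle $X$ and a function $f$, write

$$X(f,i)=\sum_{(v,k,r)\in X}r\,f(k+i).$$

**Compression.** While a bundle has more than $p$ atoms, we perform an *elimination*. Choose $p+1$ atoms, with hop counts $k_l$ and loads $\lambda_l$. Let

$$c_l=\prod_{l'\ne l}(k_l-k_{l'})^{-1},\qquad\theta=\min_{l:\,c_l>0}\lambda_l/c_l.$$

Reweight these atoms so that their loads become $\lambda_l-\theta c_l$. No load becomes negative, and at least one atom disappears.

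**Lemma 4.** *There is an absolute constant $C$ such that the following hold for every class $j$ and all integers $N,i\ge0$.*

*(a) $g_j(N)\le1/N!\le e^{(N-j^2)^2/j^2}g_j(N)$.*

*(b) If bundles $X,X'$ lie in the same cell and $\mathrm{load}(X)\le\xi\cdot\mathrm{load}(X')$, then $X(f_j,i)\le C\xi\,X'(g_j,i)$.*

*(c) An elimination that turns $X$ into $X'$ preserves the load and satisfies*

$$X'(g_j,i)\le X(g_j,i),\qquad|X'(f_j,i)-X(f_j,i)|\le C2^{-p}X(g_j,i).$$

The first inequality in (c) has no error term and holds in every row. This is what makes repeated compression stable.

### 4.3 Algorithm

**Basic Idea.** We process the cells in decreasing order of top row. An atom is *live* while it waits, and becomes *recorded* when it is pushed. When we reach top row $\tau$, the recorded atoms already determine $\mathbf U_i[v]$ roughly for $i>\tau$. Convexity then yields a lower bound for the next rows, and atoms far below that bound are discarded.

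**Details.** Let $E_i[v]$ be the maximum of $\boldsymbol\pi[v]/i!$ and of the numbers $r/(k+i)!$, taken over all recorded atoms $(v,k,r)$ whose class $j$ satisfies $k+i\in[j^2,j^2+4j]$.

Call a cell of class $j$ *regular* if its top row satisfies $\tau\ge2j_0^2+7j$. For a bundle at $v$ in a regular cell, let $\ell$ be the affine function that agrees with $\ln(i!\,E_i[v])$ at $i=\tau+1$ and $i=\tau+1+j$. The bundle is *dominated* if each of its atoms satisfies

$$\ln\frac{r\,i!}{(k+i)!}\le\ell(i)-14p\qquad\text{for }i=\tau-5j\text{ and }i=\tau.\tag{4}$$

Bundles in other cells are never dominated. The logarithms are finite because $\mathbf A\boldsymbol\pi\le4\Lambda\boldsymbol\pi$ confines all atoms to nodes with $\boldsymbol\pi[v]>0$.

```
Algorithm 2: CHAI
1  π ← Tame(A, b, Λ)
2  in every class, create the live atom (v, 0, π[v]) for each v with π[v] > 0
3  for each cell, in decreasing order of top row:
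4      while the cell has live atoms, run a round on its bundles:
5          for each selected bundle:
6              if it is stale or dominated, discard it
7              else, for each of its atoms (v, k, r):
8                  mark the atom as recorded
9                  for each u with A[u,v] > 0:
10                     add the live atom (u, k+1, A[u,v]·r) to the same class
11                     compress the bundle that receives it
12 û ← Σ_k (1 − φ_{j0}(k))·A^k·π / k!
13 for each recorded atom (v, k, r), of class j:  û[v] ← û[v] + r·f_j(k)
14 return (I − B)·û
```

Each cell is a separate run of rounds. An atom created beyond the last cell of its class is dropped.

### 4.4 Analysis

**Correctness.** For a class $j$, a function $f$ and a row $i$, define the vector

$$\Phi_j(f,i)=\sum_{\text{recorded }(v,k,r)}r\,f(k+i)\,\mathbf e_v+\sum_{\text{live }(v,k,r)}r\sum_{l\ge0}f(k+i+l)\,\mathbf A^l\mathbf e_v,$$

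where the sums run over the atoms of class $j$. Initially $\Phi_j(f,i)=\sum_l f(i+l)\mathbf A^l\boldsymbol\pi$. Pushing an atom leaves it unchanged.

**Lemma 5.** *Throughout Algorithm 2, for every row $i\ge0$:*

*(a) $\Phi_j(g_j,i)\le\mathbf U_i$ for every class $j$;*

*(b) $\sum_j\Phi_j(f_j,i)$ differs from its initial value by at most $\frac\epsilon{12}\mathbf U_i$;*

*(c) whenever test (4) uses $E_i[v]$, we have $|\ln E_i[v]-\ln\mathbf U_i[v]|\le p$.*

At termination no atom is live, so Line 13 adds $\sum_j\Phi_j(f_j,0)$. Its initial value and the vector in Line 12 together equal $\mathbf U_0$, except for the part weighted by $\phi_{J+1}$. By (2), that part is at most $2^{1-p}\mathbf U_0\le\frac{\epsilon}{12}\mathbf U_0$. Lemma 5(b) now gives $|\hat{\mathbf u}-\mathbf U_0|\le\frac\epsilon6\mathbf U_0$, and Lemma 3 gives the accuracy claimed in Theorem 1.

**Time Complexity.** The saving comes from the next lemma.

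**Lemma 6.** *Each node is pushed in $O(p(J+j_0^2))$ cells, and $O(p)$ times in each.*

A push from $v$ costs $\mathrm{poly}(p)$ per nonzero entry in column $v$ of $\mathbf A$. This includes compression and a heap of loads. Each discard is charged to the creation of the discarded bundle.

The values $E_i[v]$ form the upper envelope of functions $i\mapsto r/(k+i)!$, each restricted to an interval. The ratio of any two such functions is monotone. The standard segment tree for envelopes (the Li Chao tree) therefore supports insertions and queries in $O(\log^2J)$ time.

Line 2 costs $O(nJ)$ and Line 12 costs $O(mj_0^2)$. Sorting the cells and tabulating factorials costs $\tilde O(J^2)=\tilde O(n+t)$. The total is $\tilde O(m(J+j_0^2))=\tilde O(m(t+\sqrt\Lambda))$, which proves Theorem 1.

**Precision.** Floating-point numbers with $\mathrm{poly}(p)$-bit mantissas suffice. Round all atom weights downward. Since $\sum_lc_l=0$, each correction $\theta|c_l|$ is at most the load of its bundle, so each new load can be computed from below to within $2^{-2p}$ times that load. Rounding therefore only deletes a tiny fraction of a bundle's load. By Lemma 4(b), the proof of Lemma 5 covers this exactly as it covers a stale discard. The stale and domination tests need only constant-factor accuracy. Tiny relative errors in $\boldsymbol\pi$ cause the same relative errors in $\mathbf U_0$, and both operands in Line 14 are $O(\mathbf y)$.

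## 5 The Lower Bound

We use the following assumption, in its form for randomized word-RAM algorithms.

**$k$-Cycle Hypothesis** ([12]). For every $\beta>0$ there is a constant $k$ such that no algorithm detects a cycle of length $k$ in $m$-edge directed graphs in $O(m^{2-\beta})$ time.

**Theorem 2.** *Assume the $k$-Cycle Hypothesis. Fix $0<\gamma\le1$, $0<\beta<\gamma/2$ and $t\ge1$. No algorithm computes $(d,\frac12,e^{-m^\gamma})$-approximate HKPR in $O(m^{1+\gamma/2-\beta})$ time on simple unweighted undirected graphs with $m=O(n)$. The same holds for $t=m^{c}$ with any fixed $0\le c\le\gamma/2-\beta$. In particular, the case $\delta=0$ requires $n^{3/2-o(1)}$ time.*

### 5.1 Construction

Consider a directed graph with layers $V_0,\dots,V_k$, whose edges go from each layer to the next. Let $m_0$ bound its numbers of nodes and edges. We are given distinct sources $x_0,\dots,x_{K-1}\in V_0$ and distinct sinks $x'_0,\dots,x'_{K-1}\in V_k$, where $K$ is a power of two, $2\le K\le m_0$ and $1\le t\le K$. Call the instance *positive* if some $x_a$ reaches $x'_a$.

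We encode the index $a$ in a path length. Node degrees are used to cancel the geometric part of the Poisson weight, and its remaining curvature then tests two indices for equality. Set

$$L=\lceil\ln^2m_0\rceil,\quad Q=3\lceil\log_2m_0\rceil,\quad Y=20QKL,$$
$$N_0=(4Q+1)Y(K-1)+kL,\quad z=t/N_0,\quad q=\log_2(2/z).$$

For large $m_0$ we have $q\le Q$ and $N_0\le5QYK$.

A *selector* is a complete binary tree with $K$ leaves, called *ports*. Its edge levels are numbered from $0$ at the ports up to $\log_2K-1$ at the root. Each edge of level $l$ is replaced by a path.

- A 1-branch becomes a path with $(2Q+1)Y2^l$ edges.
- A 0-branch becomes a path with $2QY2^l$ edges, and $\lfloor qY2^l\rfloor$ of its interior nodes receive two pendant neighbours each.

Port $a$ is reached by following bit $l$ of $a$ at level $l$. It has depth $2QY(K-1)+aY$. A selector has $O(QYK\log K)=\tilde O(K^2)$ edges.

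To build $G$, replace each edge of the layered graph by an undirected path with $L$ edges. Add two selectors, with roots $s$ and $v$. Identify $x_a$ with port $a$ of the first, and $x'_a$ with port $K-1-a$ of the second. Attach to $s$ a pendant path ending at a node $v'$, whose length is chosen in Appendix A.7. Finally, delete isolated nodes.

### 5.2 Analysis

**Lemma 7.** *For fixed $k$ and large $m_0$, the graph $G$ has size and construction time $\tilde O(m_0+K^2)$, and $\bar{\boldsymbol\rho}[v']\ge\exp(-\tilde O(K^2))$. The ratio $\bar{\boldsymbol\rho}[v]/\bar{\boldsymbol\rho}[v']$ is at least $e^{L/4}$ if the instance is positive, and at most $e^{-L/4}$ otherwise.*

Thus one comparison in the HKPR ranking tests $K$ source–sink pairs at once. Appendix A.8 deduces Theorem 2.

Lemma 7 also has a consequence that needs no hypothesis. With $k=3$, $m_0=\Theta(n_0^2)$ and $K=\Theta(n_0)$, one comparison decides whether an $n_0$-node graph has a triangle. An $O(m^{3/2-\beta})$-time algorithm for $\delta=0$ would therefore detect triangles in $\tilde O(n_0^{3-2\beta})$ time. Every known algorithm achieving this uses fast matrix multiplication.

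## 6 Related Work

**Local diffusion algorithms.** HK-Relax [4], ClusterHKPR [14], TEA and TEA+ [1], AGP [15] and ChebyPush [16] have local cost bounds that are polynomial in the inverse threshold. So does the recent nearly optimal local PPR algorithm of Li, Xu, Yang and Zhou [17]. These methods remain preferable for moderate thresholds. The rational approximation method of Orecchia, Sachdeva and Vishnoi [5] is nearly independent of $t$. Its cost is at least linear in $\log(1/\delta)$, however, and $\log(1/\delta)$ must be of order $n\log n$ to cover all nodes.

**Entrywise approximation.** Xue and Ye [9, 10] and Shao, Gao and Xue [11] studied entrywise conditioning and dense algorithms for exponentials of essentially nonnegative matrices. Bounds of the type in Lemma 1(a) come from that work. Ghadiri, Nguyen and Yang [8] and Farfan, Ghadiri and Yang [7] gave fast entrywise solvers for diagonally dominant systems. Our push rounds are a simple form of their idea of settling entries in decreasing order of magnitude.

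**Techniques.** Hop-indexed residues and their linear invariant come from [1, 4]. Elimination is Carathéodory recombination, as used in cubature [18]. Its one-sided form reflects the extremal property of principal representations of moment sequences [19]. The counting in Lemma 6 is related to the monotonicity behind Monge matrix searching [20]. Encoding node identities in path lengths appears in the lower bounds of Potechin and Shallit [21] and of Kociumaka and Polak [22]. Those problems constrain the length sharply. A Poisson length resolves only differences of order $\sqrt{N_0}$, which is the source of our exponent.

## 7 Conclusions

For a fixed heat constant, all HKPR values can be computed with small relative error in $\tilde O(m\sqrt n)$ time. On sparse graphs this is optimal under the $k$-Cycle Hypothesis, so the hop counter makes HKPR harder than PPR by a factor of $n^{1/2\pm o(1)}$. It remains open whether the term $mt$ can be removed on undirected graphs when $t\gg\sqrt n$.

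## References

[1] R. Yang, X. Xiao, Z. Wei, S. S. Bhowmick, J. Zhao, R.-H. Li. Efficient estimation of heat kernel PageRank for local clustering. *SIGMOD*, 2019.

[2] R. Andersen, F. Chung, K. Lang. Local graph partitioning using PageRank vectors. *FOCS*, 2006.

[3] F. Chung. The heat kernel as the pagerank of a graph. *PNAS*, 2007.

[4] K. Kloster, D. Gleich. Heat kernel based community detection. *KDD*, 2014.

[5] L. Orecchia, S. Sachdeva, N. Vishnoi. Approximating the exponential, the Lanczos method and an Õ(m)-time spectral algorithm for balanced separator. *STOC*, 2012.

[6] D. Spielman, S.-H. Teng. Nearly-linear time algorithms for graph partitioning, graph sparsification, and solving linear systems. *STOC*, 2004.

[7] A. Farfan, M. Ghadiri, J. Yang. Entrywise approximate solutions for SDDM systems in almost-linear time. Preprint, 2025.

[8] M. Ghadiri, H.-A. Nguyen, J. Yang. Entrywise approximation for matrix inversion and linear systems. *SODA*, 2026.

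[9] J. Xue, Q. Ye. Entrywise relative perturbation bounds for exponentials of essentially non-negative matrices. *Numer. Math.*, 2008.

[10] J. Xue, Q. Ye. Computing exponentials of essentially non-negative matrices entrywise to high relative accuracy. *Math. Comp.*, 2013.

[11] M. Shao, W. Gao, J. Xue. Aggressively truncated Taylor series method for accurate computation of exponentials of essentially nonnegative matrices. *SIAM J. Matrix Anal. Appl.*, 2014.

[12] B. Ancona, M. Henzinger, L. Roditty, V. Vassilevska Williams, N. Wein. Algorithms and hardness for diameter in dynamic graphs. *ICALP*, 2019.

[13] N. Alon, R. Yuster, U. Zwick. Color-coding. *J. ACM*, 1995.

[14] F. Chung, O. Simpson. Computing heat kernel pagerank and a local clustering algorithm. *IWOCA*, 2014.

[15] H. Wang et al. Approximate graph propagation. *KDD*, 2021.

[16] Y. Yang, R.-H. Li, M. Liao, L. Lin, G. Wang. Scaling up graph propagation computation on large graphs: a local Chebyshev approximation approach. arXiv:2412.10789.

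[17] R.-H. Li, Q. Xu, Y. Yang, J. Zhou. Nearly optimal personalized PageRank computation. arXiv:2610.06959.

[18] C. Litterer, T. Lyons. High order recombination and an application to cubature on Wiener space. *Ann. Appl. Probab.*, 2012.

[19] S. Karlin, W. Studden. *Tchebycheff Systems*. Interscience, 1966.

[20] A. Aggarwal, M. Klawe, S. Moran, P. Shor, R. Wilber. Geometric applications of a matrix-searching algorithm. *Algorithmica*, 1987.

[21] A. Potechin, J. Shallit. Lengths of words accepted by nondeterministic finite automata. *Inf. Process. Lett.*, 2020.

[22] T. Kociumaka, A. Polak. Bellman–Ford is optimal for shortest hop-bounded paths. *ESA*, 2023.

## A Proofs

### A.1 Proof of Lemma 1

For integers $r\ge6t$ we have $t^r/r!\le(et/r)^r\le2^{-r}$. Hence, for any integer $c\ge6t$,

$$\sum_{r>c}(r-c)\,t^r/r!\le2^{1-c}.\tag{5}$$

(a) The weight of a walk is the product of its entries of $\mathbf A$. By loop erasure, every walk consists of a simple path $R$, of some length $l<n$, with a closed walk inserted at each of its $l+1$ nodes. The closed walks of length $r'$ at a node have total weight at most $\|\mathbf A^{r'}\|\le t^{r'}$. So the walks of length $l+r$ that erase to $R$ contribute at most

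$$\mathrm{wt}(R)\binom{l+r}{l}\frac{t^r}{(l+r)!}=\frac{\mathrm{wt}(R)}{l!}\cdot\frac{t^r}{r!}$$

to the corresponding entry of $e^{\mathbf A}$. The sum of $\mathrm{wt}(R)/l!$ over $R$ is at most that entry.

In $\mathbf Ae^{\mathbf A}$, each walk's contribution is multiplied by its length $l+r\le n-1+c+\max\{r-c,0\}$. With $c=\lceil6t\rceil$, (5) gives $\mathbf Ae^{\mathbf A}\le(n+1+c)\,e^{\mathbf A}$.

(b) Let $c=\lceil6t+\log_2(1/\xi)\rceil$. All entries of $\mathbf P^k\mathbf b$ are at most $2$, so (5) gives $\mathbf A\mathbf y\le c\,\mathbf y+4\cdot2^{-c}$. Moreover $2^{-c}\le\xi\le\mathbf y[v]$ for every $v$. ∎

### A.2 Proof of Lemma 2

Let $\boldsymbol\lambda$ be the load vector before a round. The unselected loads have norm at most $\|\boldsymbol\lambda\|/4$, and the pushes add a vector of norm at most $\|\boldsymbol\lambda\|/2$. Each round therefore multiplies the norm by at most $3/4$.

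When $v$ is first pushed, its load $\lambda$ is at least $\|\boldsymbol\lambda\|/(4n^2)$. After $O(p+\log n)=O(p)$ further rounds, all loads are at most $2^{-p}\lambda$. From then on, every residue selected at $v$ is stale. ∎

### A.3 Proof of Lemma 3

By Lemma 2 there are $O(mp)$ residue updates, which gives the time bound.

Let $\mathbf z\ge0$ be the total discarded vector. The invariant $(\mathbf I-\mathbf B)\boldsymbol\pi+\mathbf r+\mathbf z=\mathbf b$ holds between rounds. There are $O(mp)$ discards, and one at $v$ has size at most $2^{-p}\boldsymbol\pi[v]$. Thus $\mathbf z\le\frac\epsilon4\boldsymbol\pi$. At termination, $\mathbf B\boldsymbol\pi\le\boldsymbol\pi+\mathbf z\le2\boldsymbol\pi$, which is the claim $\mathbf A\boldsymbol\pi\le4\Lambda\boldsymbol\pi$.

The invariant also gives $\boldsymbol\pi\le\sum_l\mathbf B^l\mathbf b$. Since $\mathbf B\mathbf y\le\mathbf y/2$, we get $\mathbf U_0\le\sum_l\mathbf B^l\mathbf y\le2\mathbf y$. Hence

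$$|(\mathbf I-\mathbf B)\mathbf U_0-\mathbf y|=e^{\mathbf A}\mathbf z\le\tfrac\epsilon2\mathbf y,\qquad|(\mathbf I-\mathbf B)(\hat{\mathbf u}-\mathbf U_0)|\le\tfrac\epsilon3(\mathbf I+\mathbf B)\mathbf y\le\tfrac\epsilon2\mathbf y.\qquad∎$$

### A.4 Proof of Lemma 4

(a) For an integer $M\ge1$, let $\vartheta_M(N)=M!\,M^{N-M}/N!$. For integers $x\ge0$, with $x\le M$ in the second formula,

$$\vartheta_M(M+x)=\prod_{l=1}^x\Big(1+\frac lM\Big)^{-1},\qquad\vartheta_M(M-x)=\prod_{l=0}^{x-1}\Big(1-\frac lM\Big).\tag{6}$$

Both products are at most $1$. The logarithm of the first is at least $-x(x+1)/(2M)\ge-x^2/M$. The logarithm of the second is at least $M\int_0^{x/M}\ln(1-u)\,du\ge-x^2/M$. Taking $M=j^2$ proves (a).

For (b) and (c), fix a cell and put $\omega(k)=g_j(j^2+k-k_0)$, so that an atom has load $r\,\omega(k)$.

*Load and the Gaussian inequality.* For smooth $\varphi$, the sum $\sum_lc_l\varphi(k_l)$ is a divided difference of order $p$. It equals $\varphi^{(p)}(\zeta)/p!$ for some real $\zeta$. An elimination therefore preserves the load-weighted sum of every polynomial in $k$ of degree below $p$, and in particular the load.

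The ratio $g_j(k+i)/\omega(k)$ is a positive multiple of a real exponential in $k$. Its $p$-th derivative is nonnegative because $p$ is even. As $\theta>0$, we obtain $X'(g_j,i)\le X(g_j,i)$.

*The bounds on $f_j$.* By (3), we may assume $\tau-5j\le i\le\tau$. Let

$$\kappa(\zeta)=\frac1{\Gamma(\zeta+i+1)\,\omega(\zeta)},\qquad\kappa_0=\kappa(k_0).$$

On the complex disc $|\zeta-k_0|\le2j$ we have $|\zeta+i-j^2|\le6j\le j^2/2$. Using $\frac{\Gamma'}{\Gamma}(u+1)=\ln u+O(1/|u|)$ for $\operatorname{Re}u\ge1$,

$$\frac{\kappa'}{\kappa}(\zeta)=-\frac{\Gamma'}{\Gamma}(\zeta+i+1)+\ln j^2+\frac{2(\zeta-k_0)}{j^2}=O(1/j).$$

So $|\kappa|=\Theta(\kappa_0)$ on the disc. Together with (a), this shows that every bundle $X$ of the cell satisfies

$$X(f_j,i)=O(\kappa_0\,\mathrm{load}(X)),\qquad X(g_j,i)=\Theta(\kappa_0\,\mathrm{load}(X)).$$

This proves (b).

On the real interval spanned by the cell, Cauchy's estimate with radius $j$ gives $|\kappa^{(l)}|\le O(\kappa_0)\,l!/j^l\le O(\kappa_0)(p/j)^l$ for $l\le p$. Consider

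$$\varphi(k)=f_j(k+i)/\omega(k)=(\phi_j-\phi_{j+1})(k+i)\,\kappa(k).$$

The $l$-th derivative of the first factor is at most $(4p/j)^l$ in absolute value, since $\phi_j$ and $\phi_{j+1}$ vary on disjoint intervals. Leibniz's rule gives $|\varphi^{(p)}|\le O(\kappa_0)(5p/j)^p$.

The interval has length at most $j/30$. So $\varphi$ is within

$$O(\kappa_0)\,(p/6)^p/p!\le O(\kappa_0)(e/6)^p\le O(\kappa_0)\,2^{-p}$$

of its Taylor polynomial of degree $p-1$. An elimination preserves the load-weighted sum of that polynomial, and all loads stay nonnegative with the same total. Hence $X(f_j,i)$ changes by $O(2^{-p}\kappa_0\,\mathrm{load}(X))=O(2^{-p})\,X(g_j,i)$. ∎

### A.5 Proof of Lemma 5

*A crude count.* Within a cell of class $j$, pushing load $\lambda$ from $v$ adds at most $\lambda\mathbf A\mathbf e_v/j^2$ to the loads, and $\|\mathbf A\|/j^2\le1/2$. Compression preserves loads. By Lemma 2, each node is pushed $O(p)$ times per cell, whatever the outcomes of test (4).

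Thus at most $Z=O(mJ^2p^2)$ atoms are ever created, and there are at most $Z$ eliminations and discards. Our choice of $p$ makes $JZ2^{-p}$ smaller than any prescribed constant multiple of $\epsilon$. It also ensures $p\ge\max\{16,\ln(2Z)\}$.

(a) Initially this follows from Lemma 4(a). A live bundle $X$ at $v$ contributes $\sum_lX(g_j,i+l)\mathbf A^l\mathbf e_v$, so by Lemma 4(c) an elimination cannot increase $\Phi_j(g_j,i)$. Neither can a discard or a drop. In particular, every live or recorded bundle $X$ of class $j$ at $v$ satisfies

$$X(g_j,i)\le\mathbf U_i[v]\qquad\text{for all }i\ge0.\tag{7}$$

(b), (c) Call an operation on a live bundle $X$ at $v$ *safe* if it changes $X(f_j,i)$ by at most $C2^{-p}\mathbf U_i[v]$ for every $i\ge0$. We may assume $C\ge2$.

From (1) we have $\mathbf U_{i+l}[v]\,\mathbf A^l\mathbf e_v\le\mathbf A^l\mathbf U_{i+l}\le\mathbf U_i$. By (3), a safe operation therefore changes $\Phi_j(f_j,i)$ by at most $(5J+1)C2^{-p}\mathbf U_i$. So (b) holds as long as all operations have been safe.

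Eliminations and stale discards are safe by Lemma 4(b), Lemma 4(c) and (7). A dropped atom has $k>j^2+4j$ and contributes nothing to $\Phi_j(f_j,i)$. We treat test (4) by induction, assuming that all earlier operations were safe.

First we prove (c). Let $i\in\{\tau+1,\tau+1+j\}$. Lemma 4(a) and (7) give $E_i[v]\le e^{16}\mathbf U_i[v]$. For the lower bound there are two cases.

- If $i\ge8\Lambda$, then $E_i[v]\ge\boldsymbol\pi[v]/i!\ge\mathbf U_i[v]/2$ by (2).
- If $i<8\Lambda$, note that $i>2j_0^2$, so $\phi_{j_0}(k+i)=1$ for all $k\ge0$. By (2) and (b), $\sum_{j'}\Phi_{j'}(f_{j'},i)\ge\mathbf U_i/2$. Every live atom lies in a cell with top row at most $\tau<i$, so only recorded atoms contribute. There are at most $Z$ of them, whence $E_i[v]\ge\mathbf U_i[v]/(2Z)$.

This proves (c).

Now let $F(i)=\ln(i!\,\mathbf U_i[v])$. Each sequence $i\mapsto i!/(k+i)!=\prod_{l=1}^k(i+l)^{-1}$ is log-convex, and sums of log-convex sequences are log-convex. So $F$ is convex.

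Let $\ell_0$ be the affine function agreeing with $F$ at $\tau+1$ and $\tau+1+j$. Each row in $[\tau-5j,\tau]$ lies at most $6j$ below $\tau+1$. By convexity and (c), on that range

$$\ell_0\le F,\qquad|\ell-\ell_0|\le13p.\tag{8}$$

For an atom $(v,k,r)$, the function $h(i)=\ln(r\,i!/(k+i)!)$ is convex. If it satisfies (4) at both endpoints, then $h\le\ell-14p\le F-p$ on the whole range. A dominated bundle has at most $p$ atoms, so $X(f_j,i)\le pe^{-p}\mathbf U_i[v]\le C2^{-p}\mathbf U_i[v]$ on that range. Elsewhere $X(f_j,i)=0$ by (3). Discarding it is therefore safe. ∎

### A.6 Proof of Lemma 6

The bound per cell was shown in A.5. Class $j$ has $O(1+j_0^2/j)$ cells that are not regular, for a total of $O(J+j_0^2\log J)$. It remains to count the regular cells in which a fixed node $v$ is pushed. We use $F$, $\ell_0$ and $h$ from A.5.

*The slopes of $F$ have small range.* From (1), $\mathbf U_i\ge(i+1)\mathbf U_{i+1}$. From $\mathbf A\boldsymbol\pi\le4\Lambda\boldsymbol\pi$,

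$$\mathbf U_i=\boldsymbol\pi/i!+\mathbf A\mathbf U_{i+1}\le(i+1+4\Lambda)\,\mathbf U_{i+1}.$$

So the slopes $F(i+1)-F(i)$ are nondecreasing and lie in $[-\ln(1+4\Lambda),0]$. For an interval $I$, let $\mathrm{osc}(I)$ be the difference between the largest and smallest slope of $F$ within $I$.

*A push determines the class approximately.* Suppose $v$ is pushed in a regular cell of class $j$ with top row $\tau$. Let $I=[\tau-6j,\tau+2j]$, and let $\sigma$ be the slope of $\ell_0$. It is an average of slopes of $F$ within $I$.

Some atom $(v,k,r)$ violates (4) at a row $i^*\in\{\tau-5j,\tau\}$. By (8),

$$(h-\ell_0)(i^*)>-27p.$$

For $i\in I$ we have $|k+i-j^2|\le7j$. Lemma 4(a) and (7) give $h\le F+49$ on $I$, and therefore

$$(h-\ell_0)(i^*\pm j)\le49+8j\,\mathrm{osc}(I).$$

Since $\tau\ge7j$, the slopes of $h$ within $I$ are

$$\ln(i+1)-\ln(k+i+1)=\ln\tau-2\ln j+O(j/\tau+1/j).$$

Comparing $h-\ell_0$ at $i^*$ with its values at $i^*+j$ and at $i^*-j$, we obtain

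$$|2\ln j-\ln\tau+\sigma|=O\big(p/j+\mathrm{osc}(I)+j/\tau\big).\tag{9}$$

*Counting.* Group the regular cells by the power of two $S$ with $S\le j<2S$ and by the integer $c$ with $cS\le\tau<(c+1)S$. Then $7\le c\le8S$, and each class has $O(1)$ cells in a group. All intervals $I$ of a group lie in $I_c=[(c-12)S,(c+5)S]\cap[0,\infty)$.

Within a group, $\ln\tau$ varies by at most $1/c$, and $\sigma$ varies by at most $\mathrm{osc}(I_c)$. By (9), the node $v$ is pushed in

$$O\big(p+S\,\mathrm{osc}(I_c)+S/c\big)$$

cells of the group.

For fixed $S$, the intervals $I_c$ have bounded overlap. The slopes of $F$ are monotone, so $\sum_c\mathrm{osc}(I_c)=O(\ln(1+4\Lambda))=O(p)$. Summing over $c$ gives $O(Sp)$ cells, and summing over $S\le J$ gives $O(Jp)$. ∎

### A.7 Proof of Lemma 7

Give a walk of length $N$ the weight $z^N\prod_u1/d(u)$, where the product runs over its $N+1$ positions. Its contribution to the normalized HKPR of its endpoint equals its weight times $c_0\,\vartheta(N)$. Here $c_0=e^{-t}N_0^{N_0}/N_0!$, and $\vartheta=\vartheta_{N_0}$ is as in (6).

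By (6), $\vartheta\le1$ and $\vartheta(N_0)=1$. Moreover, for $|N-N_0|\ge Y$,

$$\vartheta(N)\le e^{-Y^2/(4N_0)}\le e^{-Y/(20QK)}=e^{-L}.\tag{10}$$

*Only simple paths matter.* Consider a simple path of length $l\ge4K^2\ge4t^2$. Each additional step multiplies $t^N/N!$ by at most $t/l\le1/2$. Since $G$ has no closed walk of length one, inserting closed walks at its nodes multiplies its contribution by at most

$$\Big(1+\sum_{r\ge2}(t/l)^r\Big)^{l+1}\le\exp\big(2(l+1)t^2/l^2\big)\le e.$$

Every $s$–$v$ path is at least this long. Up to a factor $e$, we may therefore sum over simple paths.

*The selectors are balanced.* At level $l$, the extra length of a 1-branch costs a factor $(z/2)^{Y2^l}=2^{-qY2^l}$. The pendant neighbours of a 0-branch cost a factor $2^{-\lfloor qY2^l\rfloor}$.

Let $W$ be the weight of the path from $v$ to port $K-1$, omitting the degree of the port. With the same omission, every root-to-port path in either selector has weight in $[2W/3,\,KW]$. The factor $2/3$ comes from the pendant path at $s$. Put

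$$T=c_0W^2(z/2)^{kL}.$$

*Paths from $s$ to $v$.* A simple $s$–$v$ path consists of a root-to-port path, a middle part, and a port-to-root path. The middle part is made of whole subdivided edges and whole branches, each with at least $L$ edges. So either it follows a directed path from some $x_a$ to some $x'_{a'}$, or it has at least $(k+1)L$ edges.

In the first case, the total length is $N_0+(a-a')Y$. The middle part has weight $(z/2)^{kL}$ up to a factor $m_0^{O(k)}$, and there are at most $m_0^k$ such parts.

In the second case, the middle parts have total weight at most

$$K\sum_{l\ge(k+1)L}z^l\le2K\,(z/2)^{kL}e^{-L}.$$

The last step uses $2^kz\le1/e$, which holds for large $m_0$ because $z\le K/N_0\le1/L$.

If the instance is positive, some path of the first kind has $a=a'$, so $\bar{\boldsymbol\rho}[v]\ge Tm_0^{-O(k)}$. Otherwise, (10) applies to every path of the first kind, so $\bar{\boldsymbol\rho}[v]\le Te^{-L}m_0^{O(k)}$.

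*The node $v'$.* We have $\exp(-O(N_0\ln N_0))\le T\le(ez)^{N_0}\le e^{-N_0}$. If the pendant path has length $l\ge4K^2$, then

$$\bar{\boldsymbol\rho}[v']=\Theta\big(e^{-t}(t/2)^l/l!\big).$$

At $l=4K^2$ this expression is $\exp(-O(K^2\ln K))$. That exceeds $T$, since $N_0\ge K^2L$. Each further step divides the expression by $2(l+1)/t\ge2$. Hence some $l=O(N_0\ln N_0)=\tilde O(K^2)$ brings it within a factor $m_0^{O(1)}$ of $Te^{-L/2}$, and we choose this $l$.

Since $L\ge\ln^2m_0$, the factor $e^{L/4}$ exceeds every fixed power of $m_0$ for large $m_0$. All the claims follow. ∎

### A.8 Proof of Theorem 2

Suppose such an algorithm exists. Fix any $k$, and consider a directed graph with $\Theta(m_0)$ edges and no isolated nodes.

Following [13], colour its nodes randomly with $0,\dots,k-1$ and keep the edges that increase the colour by one modulo $k$. Split each node of colour $0$ into a source in $V_0$ and a sink in $V_k$. A fixed $k$-cycle survives with probability at least $k^{-k}$. A surviving $k$-cycle is exactly a path from a source to its own sink.

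Let $K$ be a power of two of order $m_0^{(\gamma-\beta)/2}$. Split the sources into $O(m_0/K)$ batches of size $K$, adding dummy nodes if necessary. For each batch build $G$, and pad it with a disjoint path to a common size $m$ with $m_0\le m\le\tilde O(m_0)$. Then $m=O(n)$. For large $m_0$ we have $t\le K$ and, by Lemma 7, $\delta=e^{-m^\gamma}\le\bar{\boldsymbol\rho}[v']/2$.

In a $(d,\frac12,\delta)$-approximate vector, the estimate at $v'$ lies between $\frac12\bar{\boldsymbol\rho}[v']$ and $\frac32\bar{\boldsymbol\rho}[v']$. For a positive batch, the estimate at $v$ is at least $\frac12e^{L/4}\bar{\boldsymbol\rho}[v']$. For any other batch, it is at most $(\frac32e^{-L/4}+\frac14)\bar{\boldsymbol\rho}[v']$. Comparing the two estimates therefore decides the batch. If the algorithm is randomized, $O(\log m_0)$ repetitions make every decision correct with high probability.

Over a constant number of colourings, the total time is

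$$\tilde O\big((m_0/K)\cdot m_0^{1+\gamma/2-\beta}\big)=\tilde O\big(m_0^{2-\beta/2}\big).$$

This holds for every fixed $k$, contradicting the hypothesis. Finally, a $(d,\frac12,0)$-approximate vector is $(d,\frac12,\delta)$-approximate for every $\delta$, so $\gamma=1$ gives the last claim. ∎
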